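\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}[theorem]

\begin{document}
\title{Optimal Private Release of Counting Queries via Adjacent Binary Tests}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Rassouli and Varasteh determined the smallest worst-case error probability of an $(\epsilon,\delta)$-differentially private mechanism that releases a count within its feasible range, and described the optimal mechanisms. We give a short proof of their theorem, including all four of its structural statements. The error probability is a sum of errors of threshold tests between adjacent counts. Under a two-sided geometric prior, a single privacy constraint bounds each term, and the bounds add up to the optimal value. The case of equality yields the entries that all optimizers share. Non-uniqueness follows from post-processing, and positive definiteness from a Kronecker power. No perturbation argument, Fourier computation or determinant is needed.
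\end{abstract}

\section{Introduction}

Differential privacy (DP) limits how much a published statistic can depend on one person's record \cite{DMNS,DR}. Among the simplest statistics to protect is a count. When the published value must itself be a possible count, the release is called \emph{consistent}, and the mechanism is a square stochastic matrix. A natural question is how often such a mechanism can report the true value on its worst input.

Much is known under pure DP. In \cite{GRS}, the authors show that the geometric mechanism, suitably post-processed, is optimal for a wide class of Bayesian users, and \cite{GS} does the same for minimax users. In \cite{Alvim}, optimal mechanisms are obtained for adjacency graphs with enough symmetry. The authors of \cite[Lemma 4, Theorem 4]{CKS} find the largest diagonal of a count mechanism whose diagonal is constant, by bounding the output probabilities of the middle input.

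For approximate DP the question was settled by Rassouli and Varasteh \cite[Theorem 1]{RV}. Besides the optimal value and an explicit optimizer, their theorem covers positive definiteness, uniqueness, shared entries and rank. Their proof, the only one we know of the whole theorem, supposes that a better mechanism exists and follows the resulting increments through the matrix until a row sum exceeds one. Further propagation arguments identify the shared entries. The other statements use a Fourier computation for each parity of the dimension, a small perturbation checked separately for $\delta=0$ and $\delta>0$, and the minimization of a determinant.

This paper proves the same theorem more simply. We exhibit a least favorable prior, under which the lower bound is the single calculation \eqref{key}. It uses the same privacy constraints as the propagation in \cite{RV}, but adds them all at once, with no induction and no comparison with a candidate optimizer. The shared entries are read off from its equality case. A second optimizer is obtained by post-processing two rows of the first, and the determinant is replaced by the observation that three points are not collinear.

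Several ingredients are borrowed. Reading DP as a constraint on binary tests is due to \cite{WZ,KOV}. Pairing the overestimates at one parameter value with the underestimates at the next is the idea behind the Ziv--Zakai bounds \cite{ZZ,CZZ}, and it is applied to additive private noise in \cite[Lemma 3]{AR}. Lemma~\ref{pd} combines the classical hypercube embedding of a cycle \cite{DL} with a standard tensor argument; see, e.g., \cite[Sec.~5]{Cox}. In statement 4 of the theorem, the use of diagonal dominance and the row operations for four counts come from \cite{RV}. All the facts we need from these sources are proved below.

\textbf{Notation.} We write $[m:n]\triangleq\{m,\ldots,n\}$. A matrix $\mathbf P$ has entries $p_{i,j}$ and rows $\mathbf P_i$, and $\mathbf P_i(\mathcal U)\triangleq\sum_{j\in\mathcal U}p_{i,j}$. The identity matrix is $\mathbf I$, the all-one matrix is $\mathbf J$, and $\|\cdot\|_\infty$ is the largest absolute row sum. An inequality is \emph{tight} if it holds with equality.

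\section{Preliminaries}

\subsection{Differential Privacy}
Fix $\epsilon\ge0$ and $\delta\in[0,1)$. A randomized algorithm $A$ is $(\epsilon,\delta)$-DP if
\[
\Pr\{A(\mathcal D)\in\mathcal U\}\le e^\epsilon\Pr\{A(\mathcal D')\in\mathcal U\}+\delta
\]
for every set $\mathcal U$ of outputs and all data sets $\mathcal D,\mathcal D'$ that differ in one record. For $\delta=0$ we say $\epsilon$-DP.

\subsection{Counting query}
A counting query returns the number of records with a given property. One record changes the answer by at most one. For a mechanism that sees only the count, DP is therefore a condition on consecutive inputs.

\section{Problem statement}

Label the possible counts $1,\ldots,M$, where $M\ge2$. A mechanism is an $M\times M$ stochastic matrix $\mathbf P$, which releases $j$ on input $i$ with probability $p_{i,j}$. Let $\mathcal S_{\epsilon,\delta}$ be the convex set of mechanisms such that
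\begin{equation}\label{dp}
\mathbf P_k(\mathcal U)\le e^\epsilon\,\mathbf P_i(\mathcal U)+\delta
\end{equation}
whenever $\mathcal U\subseteq[1:M]$ and $|i-k|=1$. Under a prior $\mathbf w$, the error probability is $p_e(\mathbf w,\mathbf P)\triangleq\sum_iw_i(1-p_{i,i})$. The problem is the linear program
\begin{equation}\label{lp}
p_e^*\triangleq\min_{\mathbf P\in\mathcal S_{\epsilon,\delta}}\max_{\mathbf w}\,p_e(\mathbf w,\mathbf P)
=\min_{\mathbf P\in\mathcal S_{\epsilon,\delta}}\max_i\,(1-p_{i,i}).
\end{equation}
Its minimizers form a convex set $\mathcal P_{\rm opt}$.

\section{Optimal solutions}

Let $d_M(i,j)\triangleq\min\{|i-j|,M-|i-j|\}$ be the distance on a cycle of length $M$, and put
\[
q\triangleq e^{-\epsilon},\qquad
\alpha=\alpha_M(\epsilon)\triangleq\Big(\sum_{j=1}^Mq^{d_M(1,j)}\Big)^{-1}.
\]
By cyclic symmetry, $\mathbf Q\triangleq\alpha\,[q^{d_M(i,j)}]$ is stochastic. With $h\triangleq\lfloor M/2\rfloor$, the middle indices are
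\[
\underline m\triangleq\lfloor\tfrac{M+1}2\rfloor=M-h,\qquad
\overline m\triangleq\lceil\tfrac{M+1}2\rceil=h+1.
\]

\begin{lemma}\label{pd}
If $\epsilon>0$, then $\mathbf Q$ is positive definite.
\end{lemma}
\begin{proof}
See the Appendix.
\end{proof}

For a mechanism $\mathbf P$, let
\[
\ell_i\triangleq\sum_{j<i}p_{i,j},\qquad r_i\triangleq\sum_{j>i}p_{i,j}
\]
be the probabilities of releasing too small and too large a value on input $i$. The test that decides between inputs $i$ and $i+1$ by asking whether the output exceeds $i$ has error probabilities $r_i$ and $\ell_{i+1}$. Applying \eqref{dp} to these two rows, with $\mathcal U=[1:i]$ and with its complement, gives
\begin{align}
r_i+e^\epsilon\ell_{i+1}&\ge1-\delta,\label{A}\\
e^\epsilon r_i+\ell_{i+1}&\ge1-\delta,\label{B}
\end{align}
for all $\mathbf P\in\mathcal S_{\epsilon,\delta}$ and $i\in[1:M-1]$.

\begin{lemma}\label{main}
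Let $m\in\{\underline m,\overline m\}$ and $w_i\triangleq\alpha q^{|i-m|}$. Then $\mathbf w$ is a prior, and every $\mathbf P\in\mathcal S_{\epsilon,\delta}$ satisfies
\[
p_e(\mathbf w,\mathbf P)\ge(1-\delta)(1-\alpha).
\]
Equality holds if and only if \eqref{A} is tight for $1\le i<m$ and \eqref{B} is tight for $m\le i<M$.
\end{lemma}
\begin{proof}
Since $|i-m|\le h$ for all $i$, the vector $\mathbf w$ is row $m$ of $\mathbf Q$, so it sums to one. Using $1-p_{i,i}=\ell_i+r_i$ and $\ell_1=r_M=0$, we get
\begin{align}
p_e(\mathbf w,\mathbf P)
&=\sum_{i=1}^{M-1}(w_ir_i+w_{i+1}\ell_{i+1})\nonumber\\
&=\sum_{i=1}^{m-1}w_i(r_i+e^\epsilon\ell_{i+1})
 +\sum_{i=m}^{M-1}w_{i+1}(e^\epsilon r_i+\ell_{i+1})\nonumber\\
&\ge(1-\delta)\sum_{i\ne m}w_i=(1-\delta)(1-\alpha),\label{key}
\end{align}
by \eqref{A} and \eqref{B}. All the weights are positive, which gives the condition for equality.
\end{proof}

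\begin{theorem}[Rassouli and Varasteh \cite{RV}]\label{thm}
Problem \eqref{lp} has the value
\[
p_e^*=(1-\delta)(1-\alpha),
\]
and one minimizer is
\[
\mathbf P^*\triangleq(1-\delta)\mathbf Q+\delta\mathbf I,
\]
which runs the $\epsilon$-DP mechanism $\mathbf Q$ with probability $1-\delta$ and otherwise reveals the count. Moreover:
\begin{enumerate}
\item $\mathbf P^*$ is positive semidefinite, and it is positive definite if $(\epsilon,\delta)\ne(0,0)$.
\item If $M=2$ or $(\epsilon,\delta)=(0,0)$, then $\mathcal P_{\rm opt}=\{\mathbf P^*\}$. In every other case $\mathcal P_{\rm opt}$ is infinite.
\item Let $\mathbf P\in\mathcal P_{\rm opt}$. For every $i$, we have $p_{i,i}=p^*_{i,i}$ and
\begin{equation}\label{sums}
\sum_{j\le i}p_{i,j}=\sum_{j\le i}p^*_{i,j},\qquad
\sum_{j\ge i}p_{i,j}=\sum_{j\ge i}p^*_{i,j}.
\end{equation}
If $\delta=0$, then in addition
\begin{equation}\label{shared}
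p_{i,j}=p^*_{i,j}\quad\text{for }\min\{j,\underline m\}\le i\le\max\{j,\overline m\},
\end{equation}
and the number of these positions is
\begin{equation}\label{count}
\frac{2M^2+10M-1+(2M+1)(-1)^M}{8}.
\end{equation}
\item Every $\mathbf P\in\mathcal P_{\rm opt}$ has full rank in each of the following cases: (a) $\delta+(1-\delta)\alpha>\frac12$; (b) $M=3$, $\epsilon>0$; (c) $M=4$, $\epsilon>0$, $\delta=0$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Feasibility.} For adjacent $i,k$ we have $|d_M(i,j)-d_M(k,j)|\le1$, so $\mathbf Q_k\le e^\epsilon\mathbf Q_i$ entrywise. Thus $\mathbf Q$ is $\epsilon$-DP, and
\[
\mathbf P^*_k(\mathcal U)\le(1-\delta)e^\epsilon\mathbf Q_i(\mathcal U)+\delta\le e^\epsilon\mathbf P^*_i(\mathcal U)+\delta.
\]

\textbf{Optimality.} On every input, $\mathbf P^*$ errs with probability $(1-\delta)(1-\alpha)$. By Lemma~\ref{main}, no feasible mechanism has a smaller worst-case error.

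Now let $\mathbf P$ be any optimizer. Each $1-p_{i,i}$ is at most $p_e^*$, while by Lemma~\ref{main} their average under the positive weights $w_i$ is at least $p_e^*$. Hence
\begin{equation}\label{diag}
\ell_i+r_i=1-p_{i,i}=p_e^*\quad\text{for all }i,
\end{equation}
and equality holds in Lemma~\ref{main} for both choices of $m$. In particular, all optimizers have the same diagonal.

\textbf{Proof of statement 1.} The matrix $\mathbf Q$ is positive definite for $\epsilon>0$, and it is the positive semidefinite matrix $\mathbf J/M$ for $\epsilon=0$. The claim follows from $\mathbf P^*=(1-\delta)\mathbf Q+\delta\mathbf I$.

\textbf{Proof of statement 2.} If $M=2$, the diagonal determines a stochastic matrix. If $(\epsilon,\delta)=(0,0)$, then \eqref{dp} makes all rows equal, and again the diagonal determines the matrix. In both cases \eqref{diag} gives uniqueness.

In the remaining cases, let $\mathcal V\triangleq[2:M]$. Form $\mathbf P'$ from $\mathbf P^*$ by redistributing the mass that row $1$ puts on $\mathcal V$ in proportion to row $2$:
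\[
p'_{1,j}\triangleq\frac{\mathbf P^*_1(\mathcal V)}{\mathbf P^*_2(\mathcal V)}\,p^*_{2,j},\qquad j\in\mathcal V.
\]
This is a stochastic matrix with the same diagonal. Its first two rows arise from those of $\mathbf P^*$ by a common post-processing, which redraws every output in $\mathcal V$ from $\mathbf P_2^*$ conditioned on $\mathcal V$. Explicitly, with $\theta\triangleq\mathbf P^*_2(\mathcal U\cap\mathcal V)/\mathbf P^*_2(\mathcal V)$,
\[
\mathbf P'_i(\mathcal U)=\theta\,\mathbf P^*_i(\mathcal U\cup\mathcal V)+(1-\theta)\,\mathbf P^*_i(\mathcal U\setminus\mathcal V),\quad i=1,2.
\]
So these rows inherit \eqref{dp}, and $\mathbf P'$ is optimal. Since $M\ge3$ and $(\epsilon,\delta)\ne(0,0)$, we have $p^*_{2,2}>p^*_{2,M}$ and hence $p'_{1,2}>p'_{1,M}$, whereas $p^*_{1,2}=p^*_{1,M}$. Thus $\mathbf P'\ne\mathbf P^*$, and the whole segment between them is optimal.

\textbf{Proof of statement 3.} For an optimizer, \eqref{diag} determines $r_i$ from $\ell_i$, and the tight constraint \eqref{A} or \eqref{B} determines $\ell_{i+1}$ from $r_i$. Since $\ell_1=0$, all optimizers have the same $\ell_i$ and $r_i$. This is \eqref{sums}.

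Let $\delta=0$. For $i<\overline m$, tightness of \eqref{A} reads
\[
\sum_{j\le i}(e^\epsilon p_{i+1,j}-p_{i,j})=0.
\]
Each term is nonnegative by \eqref{dp}, so $p_{i+1,j}=q\,p_{i,j}$ for $j\le i<\overline m$. In the same way, tightness of \eqref{B} gives $p_{i,j}=q\,p_{i+1,j}$ for $\underline m\le i<j$. The diagonal entries equal $\alpha$, so every optimizer, including $\mathbf P^*$, has $p_{i,j}=\alpha q^{|i-j|}$ on the diagonal and on the triangles $j<i\le\overline m$ and $\underline m\le i<j$. These are the positions in \eqref{shared}. There are $M+h(h+1)$ of them, which equals \eqref{count} for both $M=2h$ and $M=2h+1$.

\textbf{Proof of statement 4.} A stochastic matrix $\mathbf R$ whose diagonal entries all exceed $\frac12$ is invertible, because $\|\mathbf I-\mathbf R\|_\infty<1$. With \eqref{diag}, this proves (a).

In case (b), put $b\triangleq(1-\delta)\alpha$. By statement 3, row $2$ of $\mathbf P$ is $(qb,\,b+\delta,\,qb)$. By \eqref{dp}, every entry of rows $1$ and $3$ is then at least $q(qb-\delta)$. The two off-diagonal entries of either row add up to $2qb$, so each is at most
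\[
2qb-q(qb-\delta)=b-(1-q)^2b+q\delta<b+\delta.
\]
Also $qb<b+\delta$. Thus each diagonal entry is the strict maximum of its column, and no row is a convex combination of the other two. The three rows are therefore not collinear. As they lie in the plane of vectors with sum one, they are linearly independent.

In case (c), $\alpha=(1+q)^{-2}$. Let $(k_1,k_2,k_3,k_4)\triangleq(2,3,2,3)$. Then $k_i$ is adjacent to $i$, and $p_{k_i,i}=q\alpha$ by \eqref{shared}. The matrix $\mathbf R$ with rows
\[
\mathbf R_i\triangleq\frac{\mathbf P_i-q\,\mathbf P_{k_i}}{1-q}
\]
is stochastic by \eqref{dp}, and its diagonal entries are $(1+q)\alpha=1/(1+q)>\frac12$. So $\mathbf R$ is invertible. Its rows lie in the row space of $\mathbf P$, which therefore has full rank.
\end{proof}

\begin{corollary}
The prior $\mathbf w$ of Lemma~\ref{main} is least favorable. That is, for every prior $\mathbf v$ and every $\mathbf P\in\mathcal S_{\epsilon,\delta}$,
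\[
p_e(\mathbf v,\mathbf P^*)=p_e^*\le p_e(\mathbf w,\mathbf P).
\]
\end{corollary}
\begin{proof}
The equality follows from \eqref{diag}, and the inequality is Lemma~\ref{main}.
\end{proof}

\textbf{Example.} For $M=5$, the prior is $\mathbf w=\alpha(q^2,q,1,q,q^2)$, and every mechanism satisfies
\begin{align*}
p_e(\mathbf w,\mathbf P)/\alpha={}&q^2(r_1+e^\epsilon\ell_2)+q(r_2+e^\epsilon\ell_3)\\
&+q(e^\epsilon r_3+\ell_4)+q^2(e^\epsilon r_4+\ell_5).
\end{align*}
Privacy forces each bracket to be at least $1-\delta$, and an optimizer makes all four equal to $1-\delta$.

\section{Conclusion}

Under a two-sided geometric prior, the error of a consistent count mechanism splits into $M-1$ binary testing errors, each controlled by one privacy constraint. This explains the product form of the optimal value: every test contributes the same factor $1-\delta$, and the weights of the tests add up to $1-\alpha$. The same inequality identifies what the optimizers have in common, and the other statements of the theorem follow by short arguments.

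\appendix[Proof of Lemma \ref{pd}]
Let $\mathcal A_i\triangleq\{i,i+1,\ldots,i+h-1\}$, read modulo $M$. Rotating this arc by $d\le h$ steps removes $d$ points and, as $h+d\le M$, adds $d$ new ones. Hence $|\mathcal A_i\triangle\mathcal A_j|=2d_M(i,j)$, and in particular the $M$ arcs are distinct. The Kronecker power
\[
\begin{bmatrix}1&\sqrt q\\ \sqrt q&1\end{bmatrix}^{\otimes M}
\]
is positive definite, since its eigenvalues are products of the positive numbers $1\pm\sqrt q$. Indexed by subsets of $[1:M]$, it has the entry $q^{|\mathcal A\triangle\mathcal B|/2}$ at $(\mathcal A,\mathcal B)$. Its principal submatrix on $\mathcal A_1,\ldots,\mathcal A_M$ is $\mathbf Q/\alpha$, which is therefore positive definite. \hfill$\square$

\end{document}
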